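# The Cold Start Problem When Prices Move: Tight Regret Bounds for Pay-per-Click Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertising platform has to rank new ads before it knows their click-through rates (CTRs). For the position-based model with fixed prices per click, Soboleva et al. state a logarithmic regret bound. We determine what can be guaranteed when prices change between auctions, assuming that they are independent across ads and rounds and have densities bounded by a known constant $1/\sigma$.

For every fixed, non-constant visibility profile, the last position decides the answer. The minimax regret is $\Theta(\ln T)$ if this position has positive visibility, and $\Theta(T^{1/4})$ if it has none.

For pages with a well-seen head and a faint, roughly uniform tail that is at least as long, we find the minimax regret up to a constant factor. The result holds jointly in the horizon, the number of ads, the head length, the tail visibility and $\sigma$. As the horizon grows, the regret can pass through the orders $T$, $T^{1/2}$, $T^{1/3}$, $\ln T$, $T^{1/4}$, and $\ln T$ again. A simple rule attains all these rates: add a capped number of fictitious clicks to each ad and sort.

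## 1 Introduction

Pay-per-click platforms order ads by price times predicted CTR. A new ad has no click history, and it acquires one only by being shown. This is the cold start problem. The cost of solving it is naturally measured by regret in a multi-armed bandit (MAB) model.

Soboleva et al. [1] study the problem in the position-based model (PBM). They propose the algorithm AuctionUCB-PBM and state a regret bound of order $\ln T/\Delta_{\min}$, where $\Delta_{\min}$ is the revenue gap between the two best rankings. The bound stays finite as the visibility of the last position tends to zero. It assumes that each ad keeps one price forever, whereas their deployment rule uses time-dependent prices $P_k(t)$.

When prices move continuously, near-ties occur and there is no positive gap. The natural replacement for the gap is a bound $1/\sigma$ on the price densities. We ask how far a logarithmic guarantee extends to this setting. For independent prices with such densities, our results are as follows.

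- If the profile is non-constant and its last position is invisible, the minimax regret is $\Theta(T^{1/4})$. Two ads and i.i.d. prices already rule out a logarithmic guarantee.
- If the profile is non-constant and all positions are visible, the minimax regret is $\Theta(\ln T)$. AuctionUCB-PBM misses this rate: it incurs $\Omega(\ln^2T)$ on a two-ad example.
- For head–tail profiles (Section 3.1), we give matching bounds at every horizon. They show that the best coefficient of $\ln T$ diverges as $\eta^{-1/2}$ when the tail visibility $\eta$ tends to zero.
- One score-based algorithm, tuned with $\sigma$ and $T$, attains all the upper bounds. It recomputes each ad's CTR score only $O(\ln T)$ times.

Apart from [1], the closest works are those of Hummel and McAfee [5] on random competing bids, and of Goldenshluger and Zeevi [6, 7] and Song and Zhou [9] on bandits with random covariates. The logarithmic bounds of [7, 9] require every arm to be optimal with probability bounded away from zero. A cold ad need not satisfy this condition, and we do not assume it.

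## 2 Related Work

Three lines of research bear on our results.

*PBM.* Lagrée et al. [2] give asymptotic lower bounds and algorithms for fixed item values. Lattimore et al. [3] prove an $\Omega(\sqrt{KLT})$ bound for $K$ items and $L$ slots. This known rate reappears as our short-horizon regime. A faint tail resembles the free side observations of Degenne et al. [11]. With fixed means, observations at rate $\eta$ give bounded regret that depends on $\eta$ roughly through $\ln(1/\eta)$.

*Learning in auctions.* Feng et al. [4] obtain $\tilde O(\sqrt T)$ revenue regret in single-slot second-price auctions with adversarial values. Hummel and McAfee [5] study a discounted Bayesian model in which an uncertain ad faces random bids, and find that active exploration has very little value. We consider the worst case over price distributions, with all CTRs unknown.

*MAB with covariates.* Logarithmic regret is known under a margin condition combined with a condition that keeps every arm well sampled [7, 8, 9]. Polynomial rates arise in [6] when the margin condition is weakened, whereas ours arise with bounded densities. Kannan et al. [10] prove $\tilde O(\sqrt T)$ bounds for greedy play under Gaussian smoothing.

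We borrow several ideas. Regret lower bounds through the van Trees inequality come from [6, 7]. Song and Zhou [9] show that LinUCB over-explores and incurs $\ln^2T$ regret, and they repair it by truncation. Our Proposition 2 is the same effect. Bonuses that fade with the sample size appear in MOSS [12], and geometric update schedules in UCB2 [13]. To our knowledge, the $T^{1/4}$ rate for this model and the characterization in Theorem 2 are new.

## 3 Problem Formulation

### 3.1 Preliminaries

There are $K\ge2$ ads and $K$ positions, with known visibilities $1\ge\gamma_1\ge\dots\ge\gamma_K\ge0$ and $\gamma_1>\gamma_K$. A position of visibility zero represents a candidate that is not seen. Put
$$d_l=\gamma_l-\gamma_{l+1},\qquad \Gamma=\sum_l\gamma_l,\qquad \eta=\gamma_K .$$

A profile is **head–tail**, with head length $L$ and constant $\kappa\ge1$, if
$$1\le L\le K/2,\qquad d_L\ge1/\kappa,\qquad \gamma_{L+1}\le\kappa\eta,\qquad \eta\le L/K .$$
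An example with $\eta=0$ is any page with $L$ slots of visibility at least $1/\kappa$ and at least $2L$ candidates.

The symbols $\lesssim$ and $\asymp$ hide absolute constants. For head–tail profiles the constants may depend on $\kappa$ only. We write $x\vee y=\max\{x,y\}$.

### 3.2 MAB Setting

#### 3.2.1 Setting

Ad $k$ has an unknown CTR $\theta_k\in[0,1]$. In round $t\le T$ the learner sees prices $P_k(t)\in[0,1]$ and chooses a ranking $a(t)$. If ad $k$ is in position $l$, it is clicked with probability $\gamma_l\theta_k$, independently of the other ads. The learner observes the clicks and earns their prices.

Fix $\sigma\in(0,1/8]$. Prices are **$\sigma$-smooth** if the variables $P_k(t)$ are independent of each other and of the past, and each has a density bounded by $1/\sigma$. Their laws may depend on $k$ and $t$ and are unknown. The learner knows $\sigma$ and $T$.

#### 3.2.2 Regret

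Call $v_k(t)=P_k(t)\theta_k$ the *value* of ad $k$. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_a\sum_l\gamma_lv_{a_l}(t)-\sum_l\gamma_lv_{a_l(t)}(t)\Big).$$
The minimax regret $R^*(T)$ is the infimum over algorithms of the supremum of $\mathbb ER(T)$ over all CTRs and all $\sigma$-smooth prices.

In a given round, let $\Delta_l\ge0$ be the sum of the $l$ largest values minus the sum of the values placed in the first $l$ positions. By summation by parts, the regret of that round is $\sum_{l<K}d_l\Delta_l$.

#### 3.2.3 Arm Mean Estimator

As in [1, 2], let $S_k(t)$ be the number of clicks on ad $k$ before round $t$, and let $N_k(t)$ be the total visibility it has received before that round. For $j\ge0$, **stage $j$** of ad $k$ consists of the rounds with $2^j\le N_k(t)<2^{j+1}$. No stage is skipped, and the ad receives at most $2^{j+1}$ visibility during stage $j$.

**Proposition 1.** *Let $S,N$ be the statistics of ad $k$ at the first round of stage $j$. Put $Z=S-\theta_kN$ and $m=2^j\theta_k$. With all expectations and probabilities restricted to the event that this stage is reached,*
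$$\mathbb ES\le2m,\qquad \mathbb EZ^2\le2m,\qquad \mathbb EZ_+^4\lesssim4^j,\qquad \mathbb P(Z\le-z)\le e^{-z^2/(4m)}\quad(z>0).$$

**Proof.** Stop at that round, or at the end of the game if it never comes. At this time $\theta_kN\le2m$. The process $S_k-\theta_kN_k$ is a martingale whose conditional variances sum to at most $\theta_kN_k$. This gives the first two bounds.

The process $\exp(\lambda S_k-(e^\lambda-1)\theta_kN_k)$ is a supermartingale, so $\mathbb Ee^{\lambda Z}\le\exp(2m(e^\lambda-1-\lambda))$. Take $\lambda=2^{-j/2}$ for the third bound and $\lambda=-z/(2m)$ for the fourth. The case $m=0$ is trivial. ∎

## 4 UCB Strategy under Moving Prices

For a parameter $B\ge1$, we use the CTR score
$$U=\frac{S+b(S)}N,\qquad b(S)=B^{2/3}+\min\{B^{1/2}S^{1/4},\,B\}.\tag{1}$$
It adds at most $2B$ fictitious clicks. By comparison, AuctionUCB-PBM adds $\sqrt{\delta N\ln t}$, which grows without limit.

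### 4.1 Regret Analysis

**Theorem 1 (every profile).** *Fix $\sigma$ and a profile with $\gamma_1>\gamma_K$.*

*(a) If $\gamma_K=0$, then $R^*(T)=\Theta(T^{1/4})$, with constants depending on the profile and $\sigma$.*

*(b) If $\gamma_K>0$, then*
$$\frac{K(\gamma_1-\gamma_K)}{\sigma\,\Gamma/K}\ \lesssim\ \liminf_{T\to\infty}\frac{R^*(T)}{\ln T}\ \le\ \limsup_{T\to\infty}\frac{R^*(T)}{\ln T}\ \lesssim\ \frac{K(\gamma_1-\gamma_K+\sigma)}{\sigma\,\gamma_K}.$$

The two coefficients in (b) have the same order when $\gamma_1-\gamma_K\ge\sigma$ and the last visibility is comparable to the average one.

**Theorem 2 (every horizon).** *For a head–tail profile, let*
$$H(x)=\frac1\sigma\min\Big\{\frac1x,\ K+\sqrt{\frac Lx}\Big\}.$$
*For all $T\ge1$ and $\sigma\in(0,1/8]$,*
$$R^*(T)\ \asymp\ \Phi(T):=K\int_0^{L/K}\min\big\{Tx,\ \sqrt{Tx},\ H(x\vee\eta)\big\}\,\frac{dx}x .$$

In both theorems, Algorithm 1 attains the upper bounds. The lower bounds hold even if prices are i.i.d. over time and their laws are known. As usual for minimax bounds, the hard instance may depend on $T$.

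**Proof overview.** Complete proofs are in Appendices A and B. The exponent $1/4$ can be seen with two ads. An established ad usually has a high price, and a cold ad usually has a low one. With probability $q$, each price falls in a common window of width $w=q\sigma$. The ads meet in a fraction $q^2$ of the rounds, and only then is it cheap to show the cold ad. Ordering them correctly requires about $w^{-2}$ impressions. If $Tq^2=w^{-2}$, the learner therefore loses about $Tq^2w=(T/\sigma^2)^{1/4}$.

The upper bounds have three steps.

1. Regret splits into one term per ad: its score error times the change in its visibility that this error can cause.
2. For head–tail profiles, if an ad has expected visibility $x$, then the derivative of $x$ in its log-score is at most of order $xH(x)$. This step uses the independence of the prices.
3. Underestimating a CTR by a fraction $r$ suppresses visibility, above a critical level, by a factor of at most $e^{3\sqrt{Br}}$. During the early stages, the bonus (1) makes such an error occur with probability at most $e^{-(Br)^{2/3}/12}$, which outweighs this factor.

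### 4.2 Algorithm

**Algorithm 1 (CappedUCB-PBM).** *Input:* $B\ge1$, chosen from $\gamma,\sigma,T$ as in Appendix A.

1. Set $U_k=1$ for all $k$.
2. In each round $t$:
   - for each ad that enters a new stage, recompute $U_k$ by (1);
   - observe the prices and rank the ads by decreasing $P_k(t)U_k$;
   - observe the clicks and update $S_k$ and $N_k$.

## 5 Examples

### 5.1 Explicit rates

Consider a head–tail profile with $\eta\le1/K$. Put $T_1=K^3/\sigma^2$ and $T_\eta=L/(\sigma\eta)^2$, with $T_\eta=\infty$ if $\eta=0$. Appendix C evaluates $\Phi$ as follows.

| Horizon | Order of $R^*(T)$ |
|---|---|
| $T\le K/L$ | $LT$ |
| $K/L\le T\le T_1/L^3$ | $\sqrt{KLT}$ |
| $T_1/L^3\le T\le T_1$ | $K(T/\sigma)^{1/3}$ |
| $T_1\le T\le T_\eta$ | $\frac{K^2}\sigma\ln\frac{2T}{T_1}+K(LT/\sigma^2)^{1/4}$ |
| $T\ge T_1\vee T_\eta$ | $\frac{K^2}\sigma\ln\frac{2T}{T_1}+\frac K\sigma\sqrt{\frac L\eta}\,\ln\frac{2T}{T_\eta}$ |

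With a single visible slot, for instance, the regret grows only logarithmically between $T=K^3/\sigma^2$ and $T=K^4/\sigma^2$. Polynomial growth resumes afterwards.

### 5.2 AuctionUCB-PBM

**Proposition 2.** *Let $\gamma=(1,\frac12)$ and $\theta=(\frac14,\frac34)$, and let all prices be independent and uniform on $[0,1]$. For every $\delta>0$, ranking by $P_k(t)U_k$ with $U_k=S_k/N_k+\sqrt{\delta\ln t/N_k}$ gives $\mathbb ER(T)\gtrsim\delta\ln^2T$ for all large $T$.*

**Proof.** After $t$ rounds, $N_k\in[t/2,t]$. Put $\beta_t=\sqrt{\delta\ln t/t}$. By Chebyshev's inequality, with probability at least $1/2$ both ads satisfy $|S_k-\theta_kN_k|\le\sqrt t$. On this event,
$$U_1/\theta_1\ge1+4\beta_t-o(\beta_t),\qquad U_2/\theta_2\le1+\tfrac{4\sqrt2}3\beta_t+o(\beta_t).$$
For large $t$, ad 1 is then placed first whenever $v_2<(1+\beta_t)v_1$. The event that $P_1\ge1/2$ and $1+\beta_t/2<v_2/v_1<1+\beta_t$ has probability $\gtrsim\beta_t$, and it costs $\gtrsim\beta_t$. Summing $\beta_t^2$ proves the claim. ∎

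## 6 How Much Visibility Does the Tail Need?

The deployment scheme of [1] confines exploration to the tail. Our lower bounds hold for all algorithms, so they apply to such schemes as well. Theorem 2 also shows what tail traffic is worth to an unrestricted learner. Consider head–tail profiles with $0<\eta\le1/K$.

- Until $T_\eta$, the minimax regret has the same order as with an invisible tail.
- As $T\to\infty$, the coefficient of $\ln T$ has order $(K/\sigma)(K+\sqrt{L/\eta})$.
- Visibility $\eta=L/K^2$ suffices to remove the $T^{1/4}$ phase. Raising it further, up to $1/K$, changes $\Phi(T)$ by at most a factor of two, because $K/\sigma\le H\le2K/\sigma$ on $[L/K^2,1/K]$.

## 7 Conclusion

Under independent prices with bounded densities, a worst-case logarithmic guarantee is possible exactly when every position is visible. Otherwise the optimal order is $T^{1/4}$. For head–tail profiles we have determined the whole transition between these cases. We have not optimized the constants, and the analysis does not cover correlated or strategic prices or unknown $\sigma$.

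## Appendix A. Proof of the Upper Bounds

### A.1 One round

Condition on the past, so that $U_1,\dots,U_K>0$ are fixed, and write $u_k=P_kU_k$. Let $x_{k,t}(s)$ be the expected visibility of ad $k$ in round $t$ if its score alone is multiplied by $e^s$. Put $x_{k,t}(-\infty)=\gamma_K$.

**Fact 1.** *With $s_k=2\ln(\theta_k/U_k)$, the expected regret of round $t$ is at most*
$$\sum_k|\theta_k-U_k|\,\big|x_{k,t}(s_k)-x_{k,t}(0)\big|.$$

**Proof.** Almost surely the scores are positive and distinct. Order them as $u_{(1)}>\dots>u_{(K)}$. Fix $l<K$, let $A$ be the set of the first $l$ ads, and put $z=\sqrt{u_{(l)}u_{(l+1)}}$. Then
$$\Delta_l\le\sum_{k\notin A}(v_k-z)_++\sum_{k\in A}(z-v_k)_+ .$$
If the term of ad $k$ is positive, then $z$ lies between $u_k$ and $v_k$. So this term is at most $|\theta_k-U_k|$.

The shifted score is $e^{s_k}u_k=v_k^2/u_k$. If $k\notin A$ and $v_k>z$, it exceeds $z^2/u_{(l+1)}=u_{(l)}$. If $k\in A$ and $v_k<z$, it is below $z^2/u_{(l)}=u_{(l+1)}$. In both cases the shift moves ad $k$ across the boundary between positions $l$ and $l+1$. The sum of $d_l$ over the crossed boundaries is the absolute change in its visibility. Multiply by $d_l$, sum over $l$, and take expectations. ∎

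**Fact 2.** *For $l<K$, let $p_l(s)$ be the probability that ad $k$ is among the first $l$ after the shift $s$. Then $p_l$ is Lipschitz, and almost everywhere*
$$\sigma p_l'\le\min\{1,\ Kp_l+2\sqrt{lp_l}\}.$$

**Proof.** Since prices are at most 1, the log-scores have densities $f_i\le1/\sigma$. They are independent. Let $M(y)$ count the other ads with log-score above $y$, and let $M_{-i}(y)$ be this count without ad $i$. The function $F(y)=\mathbb P(M(y)\le l-1)$ is Lipschitz, with
$$F'(y)=\sum_{i\ne k}f_i(y)\,\mathbb P(M_{-i}(y)=l-1).$$
We have $\sum_{i\ne k}\mathbb I\{M_{-i}=l-1\}\le l\,\mathbb I\{M=l\}+K\,\mathbb I\{M=l-1\}$. Hence $\sigma F'\le l+KF$.

With $W=\ln u_k+s$, we have $p_l=\mathbb EF(W)$ and $p_l'=\mathbb EF'(W)$. Fix $c>0$. The event $F(W)\le c$ contributes at most $\sigma^{-1}\int_{\{F\le c\}}F'\le c/\sigma$ to $p_l'$. Taking $c=1$ gives the first bound. On the complementary event, $\sigma F'\le(l/c+K)F$. Thus $\sigma p_l'\le c+(l/c+K)p_l$, and optimizing over $c$ gives the second bound. ∎

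Now $x=x_{k,t}=\gamma_K+\sum_ld_lp_l$. Fact 2 and the Cauchy–Schwarz inequality give, for every profile,
$$\sigma x'\le\gamma_1-\gamma_K,\qquad \sigma x'\le3K\sqrt x.\tag{2}$$
For a head–tail profile, $p_l\le p_L\le\kappa x$ when $l\le L$, and $\sum_{l>L}d_l\le\kappa\eta\le\kappa x$. Therefore
$$\sigma x'\le2\kappa\min\{1,\ Kx+\sqrt{Lx}\}.\tag{3}$$

### A.2 From slopes to regret

Call $I$ an *envelope* if:

- it is continuous, concave and nondecreasing on $[0,\infty)$, and constant on $[1,\infty)$;
- $I(x)\ge\sqrt x$ on $[0,1]$;
- every curve $x_{k,t}$ satisfies $x_{k,t}'\le I(x_{k,t})$ almost everywhere.

The function $h(x)=I(x)/x$ is then nonincreasing. Let $x_T$ solve $h(x)^2=Tx$, and define
$$x_0=x_T\vee\eta,\qquad h_0=h(x_0),\qquad B=h_0+\int_{x_0}^\infty h(x)\frac{dx}x,\qquad \ell=\ln\frac{Tx_0}{h_0^2}\ge0 .$$
Note that $x_0=(h_0^2/T)\vee\eta$. Splitting the following integral at $h_0^2/T$ and $x_0$ gives
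$$\rho:=\int_0^\infty\min\{\sqrt{Tx},\,h(x\vee\eta)\}\frac{dx}x=B+h_0(1+\ell).\tag{4}$$
We also have
$$h_0\ge1,\qquad x_0\ge h_0^{-2},\qquad B\le h_0(2+2\ln h_0).\tag{5}$$
The first two bounds follow from $I(x)\ge\sqrt x$ if $x_0\le1$, and from $h_0^2=Tx_0$ otherwise. The third follows from the second, since $h(x)=h(1)/x$ for $x\ge1$.

**Lemma 1.** *For any envelope, Algorithm 1 with this $B$ satisfies $\mathbb ER(T)\lesssim K\rho$.*

Fix an ad and drop its index. Its contribution to Fact 1 before stage 0 is at most 2 in expectation. In stage $j$ we use the notation of Proposition 1, with all quantities set to zero if the stage is not reached.

Stage $j$ lasts at most $\tau_j=\min\{T,2^{j+1}/\eta\}$ rounds, and it occurs only if $2^j\le T$. Let $\mathcal G$ be the history at its start, and put
$$X(s)=\frac1{\tau_j}\mathbb E\Big[\sum_{t\in\text{stage }j}x_t(s)\,\Big|\,\mathcal G\Big],\qquad y_j=\frac{2^{j+1}}{\tau_j}=\frac{2^{j+1}}T\vee\eta\le2 .$$
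Then $X$ is nondecreasing, $X\le1$, and $X(0)\le y_j$. Since $I$ is concave and $I(0)\ge0$, Jensen's inequality gives $X'\le I(X)$. Given $\mathcal G$, the contribution of the stage to Fact 1 is
$$C_j=|\theta-U|\,\tau_j\,|X(s)-X(0)|,\qquad s=2\ln(\theta/U).$$

Call the stage *early* if $2m\le B^2$, and *late* otherwise. In a late stage $2^{j+1}>h_0^2$, so $y_j\ge x_0$. Comparing a dyadic sum with an integral gives
$$\sum_{j\text{ late}}h(y_j)\lesssim h_0+\int_{h_0^2/T}^\infty h(x\vee\eta)\frac{dx}x\le\rho.\tag{6}$$

Let $r=(1-U/\theta)_+$ be the relative underestimate, with $r=0$ if $\theta=0$.

**Fact 3.** *If $r>0$ and $y=y_j\vee x_0$, then $X(s)\le y\,e^{3\sqrt{Br}}$.*

**Proof.** Suppose $X(s)>y$. From $X'\le I(X)$ we get $\int_y^{X(s)}\frac{dx}{xh(x)}\le s$. By the Cauchy–Schwarz inequality,
$$\ln^2\frac{X(s)}y\le\int_y^{X(s)}\frac{dx}{xh(x)}\int_y^{X(s)}h(x)\frac{dx}x\le sB .$$
If $r\le1/2$, then $s\le4r$ and the claim follows. If $r>1/2$, then (5) gives $X(s)/y\le1/x_0\le B^2\le e^{2\sqrt B}\le e^{3\sqrt{Br}}$. ∎

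**Fact 4.** *Let $\theta>0$, $v>0$ and $\beta=B/\sqrt m$. For any $B\ge1$,*
$$\mathbb P(Br>v)\le e^{-(\beta+v^{2/3})/12}\ \text{ in an early stage},\qquad \mathbb P(\sqrt m\,r>v)\le e^{-v^2/4}\ \text{ in every stage}.$$

**Proof.** If $r>0$, then $-Z=r\theta N+b(S)\ge rm$. Proposition 1 gives the second bound.

In an early stage, $r>0$ also implies $S<\theta N\le B^2$. We claim that then $-Z\ge B^{1/2}(m/2)^{1/4}$. If $S\ge m/2$, this follows from $-Z\ge b(S)$. Otherwise $-Z$ is at least both $B^{2/3}$ and $m/2$, hence at least their geometric mean with weights $3/4$ and $1/4$.

Proposition 1 now bounds the first probability by $\exp(-\max\{\beta,v^2/\beta^2\}/6)$. The maximum is at least $\beta$ and at least $v^{2/3}$. ∎

**Proof of Lemma 1.** We split $C_j$ according to the sign of $U-\theta$.

**First term: overestimates.** Here $U-\theta\le(Z+b(S))/2^j$.

In an early stage we use $X(0)-X(s)\le y_j$, which gives $C_j\le2(Z+b(S))_+$. By Proposition 1, the expectation is $\lesssim\sqrt m+B^{1/2}m^{1/4}+B^{2/3}$. Since $m$ doubles with each stage, the early stages contribute
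$$\lesssim B+B^{2/3}\ln(2T).$$
By (5), $\ln(2T)\le\ell+\ln(2B^4)$ and $B^{2/3}\lesssim h_0$. So this contribution is $\lesssim\rho$ by (4).

In a late stage we use $X(0)-X(s)\le|s|I(y_j)$ and $|s|\le2(U-\theta)/\theta$. These give
$$C_j\le4h(y_j)(Z+b(S))^2/m .$$
Since $b(S)^2\le4B^2<8m$, the expectation is $\lesssim h(y_j)$. Now apply (6).

**Second term: underestimates.** Here $C_j=\theta r\tau_j(X(s)-X(0))$. Put $g=e^{3\sqrt{Br}}$.

In an early stage, $\theta\tau_j(y_j\vee x_0)\le B^2$. Indeed, $\theta\tau_jy_j=2m$, and if $x_0>y_j$ then $x_0=x_T$ and $\tau_jx_0\le h_0^2$. Fact 3 therefore gives $C_j\le B\cdot Br\,g$. By Fact 4, the expectation is $\lesssim Be^{-\beta/12}$, because $v^{2/3}$ outgrows $\sqrt v$. Over the early stages, $\beta\ge\sqrt2$ runs through a geometric sequence with ratio $\sqrt2$. Their total is thus $\lesssim B$.

In a late stage, we claim that
$$X(s)-X(0)\le4r\,g\,y_jh(y_j).$$
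For $r\le1/2$, Fact 3 bounds the left side by $sI(gy_j)\le4rgI(y_j)$. For $r>1/2$, it bounds the left side by $gy_j$, and $h(y_j)\ge h(2)\ge1/2$. This proves the claim.

Hence $C_j\le8mr^2g\,h(y_j)$. Since $Br\le\sqrt{2m}\,r$, Fact 4 shows that the expectation is $\lesssim h(y_j)$. Apply (6) and sum over the ads. ∎

### A.3 Short horizons

**Lemma 2.** *With $B=1\vee\sqrt{\Gamma T/K}$, Algorithm 1 satisfies $\mathbb ER(T)\lesssim\min\{\Gamma T,\sqrt{K\Gamma T}\}$.*

**Proof.** The bound $\Gamma T$ is trivial, so assume $\Gamma T\ge K$. Let $g_k^*$ and $g_k$ be the visibilities of ad $k$ in the optimal and the chosen ranking of a round. The chosen ranking is optimal for the scores, so the regret of the round is at most
$$\sum_k(\theta_k-U_k)_+g_k^*+\sum_k(U_k-\theta_k)_+g_k .$$

In the first sum, $g_k^*$ is independent of $U_k$. Summing $\mathbb Er$ over all stages and using Fact 4 gives $\mathbb E(\theta_k-U_k)_+\lesssim1/B$. Over all rounds, the first sum therefore contributes $\lesssim\Gamma T/B=KB$.

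In the second sum, an ad contributes at most 2 before stage 0, and at most $2(Z+b(S))_+$ in stage $j$. As in Lemma 1, the stages with $2^j\le B^2$ contribute $\lesssim B+B^{2/3}\ln(2B)\lesssim B$ per ad.

If $2^j>B^2$, then $\mathbb E(Z+b(S))_+^4\lesssim4^j$, and at most $\Gamma T/2^j=KB^2/2^j$ ads reach stage $j$. By Hölder's inequality, their total expected contribution is
$$\lesssim(K4^j)^{1/4}(KB^2/2^j)^{3/4}=KB^{3/2}2^{-j/4}.$$
These terms sum to $\lesssim KB$. ∎

### A.4 The upper bounds in Theorems 1 and 2

For Theorem 1(a), (2) shows that $I(x)=(3K/\sigma)\min\{\sqrt x,1\}$ is an envelope. It gives $\rho\le4(3K/\sigma)^{1/2}T^{1/4}$.

For Theorem 1(b), use the constant envelope $I=1+(\gamma_1-\gamma_K)/\sigma$. For large $T$ we have $x_0=\eta$, and (4) gives $\rho=(I/\eta)\ln T+O(1)$.

For Theorem 2, put $\xi=L/K$ and note that $\Gamma\asymp L$. If $\sqrt{T\xi}\le H(\xi)$, the term $H$ can be dropped from the minimum in $\Phi$. Then $\Phi\asymp\min\{LT,\sqrt{KLT}\}$, and Lemma 2 applies.

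Otherwise use the envelope given by (3), for which $h=2\kappa H$. On $[1/T,\xi]$, the integrands of $\rho$ and $\Phi/K$ are comparable. The range $x<1/T$ contributes at most 2 to $\rho$. The range $x>\xi$ contributes at most $2\kappa H(\xi)$, because $H(x)=1/(\sigma x)$ there. Finally, the range $[\xi/4,\xi]$ shows that $\Phi/K\gtrsim H(\xi)\ge16$. Thus $K\rho\lesssim\Phi$, and Lemma 1 applies. ∎

## Appendix B. Proof of the Lower Bounds

### B.1 Curvature forces regret

All instances below have i.i.d. price vectors. There are $n$ *cold* ads, whose CTRs are drawn independently from the density
$$\varepsilon^{-1}\cos^2\frac{\pi(\theta-1/2)}{2\varepsilon}\qquad\text{on }[\tfrac12-\varepsilon,\tfrac12+\varepsilon],\quad\varepsilon\le\tfrac1{10}.$$
This prior has Fisher information $\pi^2/\varepsilon^2$. The other ads are *established* and have CTR $1/2$.

Fix any algorithm. Let $\bar R$ be its expected regret under the prior, and let $\bar N(t)$ be the average of $\mathbb EN_k(t)$ over the cold ads. Let $V(\theta)$ be the expected revenue of the optimal ranking in one round.

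We use the van Trees inequality [14]. Suppose a prior on a compact interval has a continuously differentiable density that vanishes at the endpoints, and has Fisher information $J_0$. If the data have a smooth likelihood with Fisher information $\mathcal I(\theta)$, then every estimator has Bayes mean squared error at least $1/(\mathbb E\mathcal I(\theta)+J_0)$.

**Lemma 3.** *If $V$ is $\lambda$-strongly convex in each cold coordinate separately, throughout the support of the prior, then*
$$\bar R\ge\frac{\lambda n}2\sum_{t=1}^T\frac1{5\bar N(t)+\pi^2/\varepsilon^2}.$$

**Proof.** Include the algorithm's random seed in the history. The likelihood factorizes over ads, so the posterior before round $t$ is a product measure. Let $\bar\theta$ be its mean. The new prices are independent of $\theta$ and of the history, so the algorithm's conditional expected revenue is at most $V(\bar\theta)$. Replacing the coordinates of $\theta$ by their means one at a time shows that the expected regret of the round is at least
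$$\mathbb E[V(\theta)-V(\bar\theta)]\ge\frac\lambda2\sum_{k\text{ cold}}\mathbb E(\theta_k-\bar\theta_k)^2 .$$
One display with visibility $\gamma$ carries Fisher information $\gamma/(\theta_k(1-\gamma\theta_k))\le5\gamma$ about $\theta_k$. So the history carries at most $5\,\mathbb E_\theta N_k(t)$. Apply the van Trees inequality with the other coordinates fixed. Then apply Jensen's inequality over those coordinates and over $k$. ∎

Let $V_l(\theta)$ be the expected sum of the $l$ largest values. Each $V_l$ is convex, and $V$ equals $\sum_{l<K}d_lV_l$ plus a linear function.

**Fact 5.** *Suppose the price of cold ad $k$ has constant density $f$ on a window $[\frac12,\frac12+w]$. Let $\mathcal E$ be the event that the $l$-th largest of the other prices lies in the window, at distance more than $5\varepsilon$ from its ends. Then $V_l$ is $\frac14f\,\mathbb P(\mathcal E)$-strongly convex in $\theta_k$.*

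**Proof.** As a function of $\theta_k$, $V_l$ is a constant plus $\mathbb E(P_k\theta_k-Y)_+$, where $Y$ is the $l$-th largest of the other values. Condition on the other prices. The resulting function is always convex.

All CTRs are within $\varepsilon$ of $1/2$, so $Y/\theta_k$ is within $4\varepsilon/(1-2\varepsilon)\le5\varepsilon$ of the $l$-th largest other price. On $\mathcal E$, it therefore lies inside the window. The second derivative is then $f\,(Y/\theta_k)^2/\theta_k\ge f/4$. ∎

### B.2 The hard instances

**Lemma 4.** *For a head–tail profile, let $x>0$ satisfy $\eta\le x\le L/K$, and let $1\le\alpha\le H(x)$. Then*
$$R^*(T)\gtrsim K\alpha\ln(1+Tx/\alpha^2).$$

**Proof.** *Construction.* Prices are uniform within one of three zones: *low* $[0,\frac18]$, the *window* $[\frac12,\frac12+w]$, or *high* $[\frac78,1]$. Each cold ad is in the window with probability $q$, and is low otherwise.

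- **Case A: $x\le L/K^2$.** Put $q=\sqrt{x/L}\le1/K$. There are $n=K-L$ cold ads and $L$ established ads. Each established ad is in the window with probability $q$, and is high otherwise.
- **Case B: $x>L/K^2$.** Put $J=\lceil Kx\rceil\le L$, so that $\alpha\le H(x)\le2K/(J\sigma)$. From now on replace $x$ by $J/K\ge x$, which only strengthens the claim. There are $L-J$ established ads, always high, and $n=K-L+J\ge2J$ cold ads. Put $q=\min\{1,16J/(n-1)\}$, so that $x\le q\le32x$.

In both cases $n\ge K/2$ and $\alpha\le64/(q\sigma)$. Set
$$w=\max\{q\sigma,\,1/(8\alpha)\},\qquad \varepsilon=w/400 .$$
Then $w\le1/8$ and $w\asymp1/\alpha$. All price densities are at most $\max\{8,q/w\}\le1/\sigma$. Values from different zones differ by at least $1/16$.

*Curvature.* Fix a cold ad. Remove a strip of width $w/64>5\varepsilon$ from each end of the window, and call the rest the *interior*. Let $p$ be the probability that the $L$-th largest other price is in the interior.

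In Case A this happens if one established ad is in the interior, the other established ads are high, and the other cold ads are low. Hence
$$p\ge\tfrac{31}{32}Lq(1-q)^{K-2}\ge Lq/3 .$$

In Case B the relevant price is the $J$-th largest of the $n-1$ other cold prices. The top strip contains at most $J/4$ of these on average. So the relevant price is above the interior with probability at most $1/4$. It is below the interior only if fewer than $J$ of these prices exceed $\frac12+\frac w{64}$.

- If $q<1$, their number is binomial with mean at least $15J$. Chebyshev's inequality bounds the probability by $15/196$.
- If $q=1$, at least $n-J\ge n/2$ prices must lie in the bottom strip. Markov's inequality bounds the probability by $1/32$.

Thus $p\ge1/2$ in Case B.

In both cases $qp\ge x/3$. By Fact 5 with $f=q/w$, Lemma 3 applies with
$$\lambda=\frac{d_Lx}{12w}\gtrsim x\alpha .$$

*Information.* Let $c$ be the number of cold ads that the algorithm places in the first $L$ positions in some round. The best set of $L$ ads contains every high ad, and in Case A it contains no low ad. Pair the wrongly omitted ads with the wrongly included ones. Each pair contributes a nonnegative amount to $\Delta_L$, and at least $1/16$ if its ads are in different zones. So at most $16\Delta_L$ high ads are omitted, and in Case A at most $16\Delta_L$ low ads are included.

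In Case B this gives $c\le J+16\Delta_L$. In Case A, let $A_1$ and $A_2$ count the cold and the established ads in the window. Then
$$c\le\min\{A_1,A_2\}+16\Delta_L,\qquad \mathbb E\min\{A_1,A_2\}\le\mathbb E[A_1A_2]\le KLq^2 .$$
In both cases $\mathbb Ec\le Kx+16\,\mathbb E\Delta_L$. Outside the first $L$ positions, an ad has visibility at most $\gamma_{L+1}\le\kappa x$. Since $d_L\Delta_L$ is at most the regret of the round,
$$\bar N(t)\lesssim(t-1)x+\bar R/K .$$

*Conclusion.* Lemma 3 now gives
$$\bar R\gtrsim K\alpha\sum_{t=1}^T\frac x{(t-1)x+\bar R/K+\alpha^2}\ge K\alpha\ln\Big(1+\frac{Tx}{\alpha^2+\bar R/K}\Big).$$
Put $z=\bar R/(K\alpha)$. Since $\alpha\ge1$, we have $\alpha^2+\bar R/K\le\alpha^2(1+z)$. Therefore
$$\ln\Big(1+\frac{Tx}{\alpha^2}\Big)\le\ln(1+z)+\ln\Big(1+\frac{Tx}{\alpha^2(1+z)}\Big)\lesssim z .$$
The worst-case regret is at least $\bar R$, which proves the lemma. ∎

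### B.3 The lower bounds in Theorems 1 and 2

**Theorem 2.** In the definition of $H$, replace $K+\sqrt{L/x}$ by $K\vee\sqrt{L/x}$. This lowers $\Phi$ by at most a factor of two. Let $\psi(x)$ be the resulting minimum in the integral. Let $Q$ be the supremum of $\alpha\ln(1+Tx/\alpha^2)$ over the pairs allowed in Lemma 4.

The range $(0,L/K]$ splits into at most six intervals, on each of which $\psi$ is a constant multiple of one of $x$, $x^{1/2}$, $1$, $x^{-1/2}$, $x^{-1}$.

For every $x$ in this range, the pair $(x\vee\eta,\ 1\vee\psi(x))$ is allowed, and it shows that $Q\ge\psi(x)\ln2$. So an interval on which $\psi$ is not constant contributes at most $2\max\psi\lesssim Q$ to $\int\psi\,dx/x$.

If $\psi$ equals a constant $\alpha$ on $[x_1,x_2]$, then $\alpha\ge1$ and $Tx_1\ge\alpha^2$. This interval contributes
$$\alpha\ln(x_2/x_1)\le\alpha\ln(Tx_2/\alpha^2)\le Q,$$
by the pair $(x_2\vee\eta,\alpha)$. Hence $\Phi\lesssim KQ\lesssim R^*(T)$. ∎

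**Theorem 1(a).** Let $L$ be the last position with positive visibility. Use Case A of Lemma 4 with $x=L/(K^2\sqrt T)$ and $\alpha=T^{1/4}$. Then $q=T^{-1/4}/K$ and $w=1/(8\alpha)$. That case used $L\le K/2$ only through $n\ge K/2$. Here $n\ge1$, $d_L>0$ and $\gamma_{L+1}=0$, so the same proof applies with constants depending on the profile. It gives
$$R^*(T)=\Omega\big(T^{1/4}\ln(1+L/K^2)\big).\qquad∎$$

**Theorem 1(b).** Make all $K$ ads cold, with prices uniform on $[\frac12,\frac12+\sigma]$, and take $\varepsilon=\sigma/(40K)$. Fix an ad. With probability at least $1/2$, all other prices are at distance at least $\sigma/(4K)>5\varepsilon$ from the ends of the window. Applying Fact 5 to every $l<K$ gives $\lambda=(\gamma_1-\gamma_K)/(8\sigma)$. Every algorithm has $\bar N(t)=(t-1)\Gamma/K$, so Lemma 3 yields
$$\liminf_{T\to\infty}\frac{R^*(T)}{\ln T}\ge\frac{K^2(\gamma_1-\gamma_K)}{80\,\sigma\,\Gamma}.\qquad∎$$

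## Appendix C. Evaluation of the Rates in Section 5.1

The first two rows of the table are the case $\sqrt{T\xi}\le H(\xi)$ of Section A.4.

In the third row, $\sqrt{Tx}$ meets $H(x\vee\eta)$ at $x=(\sigma^2T)^{-1/3}\in[1/K,L/K]$. Their common value there is $(T/\sigma)^{1/3}$. The minimum decays at least as fast as a fixed power on both sides, so the integral has this order.

Now let $T\ge T_1$. The range $x>1/K$ contributes at most $K/\sigma$ to $\Phi/K$, and dropping the term $Tx$ changes $\Phi/K$ by at most 2. On $(0,1/K]$ we have $H(x\vee\eta)\asymp K/\sigma+\sigma^{-1}\sqrt{L/(x\vee\eta)}$. Since $\min\{a,b+c\}\asymp\min\{a,b\}+\min\{a,c\}$, it remains to add two integrals. The first is
$$\int_0^{1/K}\min\Big\{\sqrt{Tx},\frac K\sigma\Big\}\frac{dx}x=\frac K\sigma\Big(2+\ln\frac T{T_1}\Big).$$
Extending the second to $(0,\infty)$ adds at most $2\sqrt{LK}/\sigma$, which the first absorbs. It then equals
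$$\int_0^\infty\min\Big\{\sqrt{Tx},\frac1\sigma\sqrt{\frac L{x\vee\eta}}\Big\}\frac{dx}x=\begin{cases}4(LT/\sigma^2)^{1/4},&T\le T_\eta,\\[2pt] \sigma^{-1}\sqrt{L/\eta}\,\big(4+\ln(T/T_\eta)\big),&T\ge T_\eta.\end{cases}$$
This gives the last two rows. ∎
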